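\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\argmax}{arg\,max}

\title[Arithmetic ergodicity conditions]{Arithmetic ergodicity conditions for translation-invariant zero-sum differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

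\begin{document}

\begin{abstract}
By the Kronecker--Weyl theorem, the time averages along a linear flow on the torus are independent of the initial point exactly when the velocity satisfies no integer relation. We seek conditions of this kind for deterministic zero-sum differential games on the $d$-dimensional torus whose dynamics does not depend on the state. Such a game is ergodic if its mean payoff exists and is constant for every continuous payment. We show that a game whose Hamiltonian $H$ is $C^1$ near its nonzero zeros is ergodic unless one of these zeros $p$ is a real linear combination of the integer relations satisfied by $DH(p)$. This is a counterpart, in every dimension, of the planar nonresonance theorem of Cardaliaguet. Without smoothness, we show that a simple necessary condition, the absence of a nonzero integer vector $k$ with $H(k)=H(-k)=0$, is also sufficient for all added drifts outside countably many affine subspaces of codimension at least two. When each player moves on a torus of its own, with a symmetric set of velocities, we find the exact set of ergodic speed ratios for almost every pair of tori. Finally, we reduce Hilbert's tenth problem over $\Q$, recently shown to be undecidable, to the ergodicity problem for games with finitely many pure actions played in mixed actions.
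\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related work}

One of the simplest dynamical systems with a continuum of states is the linear flow $\dot z=\omega$ on the torus $\T^d=\R^d/\Z^d$. Its long-run behavior is described by a classical result of Kronecker and Weyl, see for instance~\cite{KH95}.

\begin{theorem}\label{thm:KW}
Let $\omega\in\R^d$. The following assertions are equivalent.
\begin{enumerate}
\item\label{kw1} A continuous function on $\T^d$ that is constant along each trajectory is constant.
\item\label{kw2} For every continuous $g:\T^d\to\R$, the average $t^{-1}\int_0^t g(z+s\omega)\,ds$ converges to a constant as $t\to\infty$, uniformly in $z$.
\item\label{kw3} Any two nonempty closed invariant sets intersect.
\item\label{kw4} There is no $k\in\Z^d\setminus\{0\}$ such that $k\cdot\omega=0$.
\end{enumerate}
\end{theorem}

The first three assertions make sense for any dynamical system. The strength of the theorem lies in the fourth, which can be read off the data.

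We study the same question when the velocity is chosen by two players with opposite interests. Player \MIN\ selects actions $a\in A$, player \MAX\ selects actions $b\in B$, the state follows $\dot z=f(a,b)$, and \MIN\ pays \MAX\ at the rate $r(z,a,b)$. Precise definitions are given in Section~\ref{sec:games}. The game is \emph{ergodic} if, for every continuous payment $r$, the value per time unit converges uniformly to a constant as the horizon grows. This property depends only on the payment-free Hamiltonian
\begin{equation}\label{eq:H}
H(p)=\min_{a\in A}\max_{b\in B} f(a,b)\cdot p,\qquad p\in\R^d .
\end{equation}
Ergodicity is also the main hypothesis needed for the periodic homogenization and the singular perturbation of Isaacs equations~\cite{LPV87,AB03,AB10}.

For games with finitely many states, Akian, Gaubert and Hochart~\cite{AGH15} proved a complete analogue of Theorem~\ref{thm:KW}. Invariant functions become fixed points of the payment-free Shapley operator. Invariant sets come in two kinds, one for each player, later called dominions~\cite{AGH20}, and a game is ergodic if and only if the two players have no disjoint dominions. The role of Assertion~\eqref{kw4} is played by a reachability condition in hypergraphs, and deciding ergodicity is coNP-complete when the action spaces are finite.

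The first three assertions have also been carried over to differential games. Alvarez and Bardi~\cite{AB10} related ergodicity to a strong maximum principle, and Hochart~\cite{Hoc21} proved the dominion criterion for a class of games containing ours. On the torus, however, this criterion quantifies over all pairs of closed sets. It remains to find what replaces Assertion~\eqref{kw4}.

Most known explicit conditions require that one player can steer the state against any behavior of the other, as happens when $H$ is coercive, or that the noise is sufficiently nondegenerate, see~\cite{LPV87,AL98,AB07,AB10}. They do not apply to deterministic games in which the players have comparable strength. The model case is the game in which \MIN\ moves a point $x\in\T^m$ with speed at most $1$ and \MAX\ moves a point $y\in\T^n$ with speed at most $\gamma$. Its Hamiltonian is the convex-concave eikonal Hamiltonian
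\begin{equation}\label{eq:eikonal}
H(\xi,\eta)=\gamma|\eta|-|\xi|,\qquad (\xi,\eta)\in\R^m\times\R^n .
\end{equation}
Alvarez and Bardi~\cite{AB07,AB10} treated it for payments satisfying a saddle-point condition. Cardaliaguet~\cite{Car10} then obtained nonresonance conditions for noncoercive and nonconvex Hamiltonians on $\T^2$. They imply that~\eqref{eq:eikonal} with $m=n=1$ is ergodic exactly when $\gamma$ is irrational. To our knowledge, no such theorem has been published for $d\geq3$.

\subsection{Description of the main results}

Throughout the paper the dynamics is deterministic and independent of the state. The most direct analogue of Assertion~\eqref{kw4} is the following, which we call \emph{Kronecker's condition}:
\begin{equation}\tag{K}\label{eq:K}
\text{there is no }k\in\Z^d\setminus\{0\}\text{ such that }H(k)=H(-k)=0 .
\end{equation}
It is necessary for ergodicity. It is not sufficient, even for smooth Hamiltonians (Section~\ref{sec:ranktwo}).

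Our main result, Theorem~\ref{thm:main}, gives a sufficient condition in every dimension. Call $p\neq0$ a \emph{null vector} if $H(p)=0$, and suppose that $H$ is $C^1$ near each null vector. Then the game is ergodic unless some null vector $p$ is \emph{resonant}, meaning that
\[
p\in\operatorname{span}_\R\{k\in\Z^d\mid k\cdot DH(p)=0\} .
\]
More precisely, if the game is not ergodic, then some nonzero rational subspace is positively spanned by resonant vectors. Theorem~\ref{thm:exact} gives a necessary and sufficient condition under an additional sign assumption, and for all games when $d=2$.

In Section~\ref{sec:codim} we drop smoothness, so that finite action spaces are allowed, and we show that~\eqref{eq:K} fails to be sufficient only in codimension two. For every game, the constant drifts whose addition gives a nonergodic game form a countable union of proper affine subspaces with rational directions, and the hyperplanes among them are explained by~\eqref{eq:K} (Theorem~\ref{thm:drift}). Under a transversality assumption, the period lattices for which~\eqref{eq:K} is not sufficient also have codimension at least two (Theorem~\ref{thm:lattice}).

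These methods apply to the game~\eqref{eq:eikonal} for all $m$ and $n$. For almost every pair of flat tori, and then for \emph{every} $\gamma$, ergodicity is equivalent to~\eqref{eq:K}. The same holds with arbitrary norms (Theorem~\ref{thm:product}). On the standard tori the equivalence holds except possibly when $m+n\geq5$ and $\gamma^2$ is a totally positive algebraic number of degree between $2$ and $\min(m,n)$ (Theorem~\ref{thm:eikonal}). We leave these values undecided.

Section~\ref{sec:algo} concerns games given by a finite matrix of integer velocities and played in mixed actions, the dimension being part of the input. We reduce Hilbert's tenth problem over $\Q$ to the ergodicity problem for these games. By the recent negative solution of the former~\cite{OAI26,BB26}, the latter is undecidable, in contrast with the finite state case.

The proofs start from the viewpoint of~\cite{AGH15} and work with a pair of disjoint dominions. Translates of dominions are dominions, so we may slide one set towards the other and examine the points where they are closest. We show in Section~\ref{sec:contact} that these points propagate along straight lines wherever $H$ is smooth. Kronecker's density theorem can then be applied to these lines.

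\section{Zero-sum games on the torus and mean payoff}\label{sec:games}

\subsection{Basic definitions and results}

We identify functions on $\T^d$ and subsets of $\T^d$ with $\Z^d$-periodic functions on $\R^d$ and periodic subsets of $\R^d$. We write $|\cdot|$ for the Euclidean norm.

Let $A$ and $B$ be nonempty compact metric spaces, and let $f:A\times B\to\R^d$ and $r:\T^d\times A\times B\to\R$ be continuous. In the game $\Gamma(r,f)$, player \MIN\ chooses a measurable control $a_s$, and player \MAX\ answers with a nonanticipating strategy $b=\beta[a]$. The value in horizon $t$ from the state $z$ is
\[
u(t,z)=\sup_\beta\inf_a\int_0^t r(z_s,a_s,b_s)\,ds,\qquad z_s=z+\int_0^s f(a_\sigma,b_\sigma)\,d\sigma .
\]
It is the unique continuous periodic viscosity solution of
\begin{equation}\label{eq:HJI}
\partial_t u=\min_{a\in A}\max_{b\in B}\big(f(a,b)\cdot Du+r(z,a,b)\big),\qquad u(0,\cdot)=0,
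\end{equation}
see~\cite{ES84,BCD97}. We shall use the comparison principle for this equation~\cite{CIL92}: a periodic upper semicontinuous subsolution that lies below a periodic lower semicontinuous supersolution at time $0$ does so at all times. The \emph{mean payoff} is the uniform limit of $u(t,\cdot)/t$ as $t\to\infty$, when it exists.

The function $H$ in~\eqref{eq:H} is Lipschitz and positively homogeneous of degree one. A continuous periodic function $w$ is \emph{harmonic} if, for every $C^1$ function $\varphi$, we have $H(D\varphi)\geq0$ at each local maximum of $w-\varphi$ and $H(D\varphi)\leq0$ at each local minimum of $w-\varphi$.

\begin{theorem}[{\cite[Theorems~2.3 and~3.2, Example~3.6]{Hoc21}, see also~\cite{AB10}}]\label{thm:Hochart}
Let $r$ be a continuous payment. The following assertions are equivalent.
\begin{enumerate}
\item Every harmonic function is constant.
\item For every continuous $g:\T^d\to\R$, the mean payoff of $\Gamma(r+g,f)$ exists and is constant.
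\end{enumerate}
\end{theorem}

The cited statement has the opposite order of moves, which amounts to exchanging the players. The first assertion does not involve $r$. When it holds, the mean payoff is therefore constant for all continuous payments, and we say that the game, or $H$, is \emph{ergodic}.

\subsection{Dominions}

We use the infinitesimal description of the sets in which a player can keep the state. It comes from viability theory~\cite{Car96}, see also~\cite{Hoc21}.

\begin{definition}
A nonempty closed periodic set $I$ is a \emph{dominion of \MIN} if $H(D\varphi(z))\leq0$ whenever $\varphi$ is $C^1$ and its restriction to $I$ has a local maximum at $z$. A nonempty closed periodic set $J$ is a \emph{dominion of \MAX} if $H(D\varphi(z))\geq0$ whenever $\varphi$ is $C^1$ and its restriction to $J$ has a local minimum at $z$. We call $(I,J)$ a \emph{disjoint pair} if moreover $I\cap J=\varnothing$.
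\end{definition}

This definition makes sense for any continuous positively homogeneous $H$. Replacing $H(p)$ by $-H(-p)$ exchanges the two kinds of dominions, and we refer to this symmetry as duality. The next result is the criterion of~\cite{AGH15,Hoc21}. We include a proof in the form that we need.

\begin{proposition}\label{prop:dominions}
If $w$ is a nonconstant harmonic function, then $(\argmin w,\argmax w)$ is a disjoint pair. The game is ergodic if and only if there is no disjoint pair.
\end{proposition}

\begin{proof}
Let $J=\argmax w$, and suppose that the restriction of $\varphi$ to $J$ has a local minimum at $z$. After adding $|\cdot-z|^2$ to $\varphi$, we may assume that $z$ is its only minimizer in a small closed ball centered at $z$. Let $z_\varepsilon$ maximize $w-\varepsilon\varphi$ over this ball. Then $\varphi(z_\varepsilon)\leq\varphi(z)$ and $w(z_\varepsilon)\to\max w$ as $\varepsilon\downarrow0$, so $z_\varepsilon\to z$. For small $\varepsilon$ we have $H(\varepsilon D\varphi(z_\varepsilon))\geq0$, and hence $H(D\varphi(z))\geq0$. The argument for $\argmin w$ is dual.

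Conversely, let $(I,J)$ be a disjoint pair, and choose a continuous periodic $g$ with $\indic_J\leq g\leq1-\indic_I$. By the definition of dominions, $t\indic_J(z)$ is a subsolution and $t(1-\indic_I(z))$ is a supersolution of $\partial_tu=g+H(Du)$. By comparison, the value of $\Gamma(g,f)$ equals $t$ on $J$ and $0$ on $I$. So the game is not ergodic.
\end{proof}

\section{Contacts between disjoint dominions}\label{sec:contact}

\subsection{Rational subspaces}

A linear subspace of $\R^d$ is \emph{rational} if it is spanned by integer vectors. Its orthogonal complement is then rational, and its image in $\T^d$ is compact. For $v\in\R^d$, let $L(v)$ be the smallest rational subspace containing $v$, and let
\[
R(v)=L(v)^\perp=\operatorname{span}_\R\{k\in\Z^d\mid k\cdot v=0\} .
\]
Kronecker's density theorem states that $\R_+v+\Z^d$ is dense in $L(v)+\Z^d$.

For a continuous periodic function $w$, let $L_w$ be the space of vectors $e$ such that $w(\cdot+te)=w$ for all $t\in\R$. By Kronecker's theorem, $e\in L_w$ implies $L(e)\subset L_w$, so $L_w$ is rational. We say that a set of vectors \emph{positively spans} a subspace $W$ if $W$ is the set of its finite linear combinations with nonnegative coefficients.

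\begin{lemma}\label{lem:gradients}
Let $\rho$ be a nonconstant periodic Lipschitz function. The gradients of $\rho$ at its points of differentiability positively span the nonzero rational subspace $L_\rho^\perp$.
\end{lemma}

\begin{proof}
These gradients lie in $L_\rho^\perp$, which is nonzero since $\rho$ is not constant. If the convex cone that they generate were smaller than $L_\rho^\perp$, some nonzero $e\in L_\rho^\perp$ would satisfy $e\cdot D\rho\geq0$ almost everywhere. This derivative has mean zero on $\T^d$, so it would vanish almost everywhere. Then $e\in L_\rho$, a contradiction.
\end{proof}

Since $H$ does not depend on the state, a translate of a dominion is a dominion of the same player. A closed union of dominions of one player is again a dominion. Hence the sum of a dominion and a rational subspace is a dominion.

\subsection{Contact vectors}

The following observation allows two different Hamiltonians, which will be useful in Section~\ref{sec:codim}.

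\begin{lemma}\label{lem:shortest}
Let $I$ be a dominion of \MIN\ for $H'$, let $J$ be a dominion of \MAX\ for $H$, and let $q$ be an element of minimal norm of $J-I$. Then $H'(q)\leq0\leq H(q)$.
\end{lemma}

\begin{proof}
Write $q=y-x$ with $x\in I$ and $y\in J$. The function $\frac12|\cdot-x|^2$ attains its minimum over $J$ at $y$, and $-\frac12|y-\cdot|^2$ attains its maximum over $I$ at $x$. Both gradients are equal to $q$.
\end{proof}

Let $(I,J)$ be a disjoint pair. The set $K=J-I$ is closed and periodic, and $0\notin K$. The sets $I+h$ and $J$ are disjoint exactly when $h\notin K$, and the distance between them is $\rho(h)=\dist(h,K)$.

\begin{definition}
A \emph{contact vector} of $(I,J)$ is a vector $p=-\rho(h)D\rho(h)$, where $h\notin K$ is a point of differentiability of $\rho$. We call $h$ an \emph{offset} of $p$.
\end{definition}

If $y$ is a point of $K$ nearest to $h$, then $|\cdot-y|$ touches $\rho$ from above at $h$, so $y=h+p$. Thus $p$ is the \emph{unique} element of minimal norm of $J-(I+h)$.

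\begin{proposition}\label{prop:contact}
The contact vectors of a disjoint pair $(I,J)$ are null vectors. They positively span a nonzero rational subspace $W$, and $(I+W^\perp,J+W^\perp)$ is again a disjoint pair. If~\eqref{eq:K} holds, then $\dim W\geq2$.
\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{lem:shortest} applied to $I+h$ and $J$. At a point of $K$, the gradient of $\rho$ vanishes if it exists. So Lemma~\ref{lem:gradients} gives the second claim with $W=L_\rho^\perp$. The set $K=\{\rho=0\}$ is invariant under $W^\perp$, so $I+W^\perp$ and $J+W^\perp$ are disjoint. Finally, if $W=\R k$ with $k\in\Z^d$, then both $k$ and $-k$ are positive multiples of contact vectors, and~\eqref{eq:K} fails.
\end{proof}

\subsection{Propagation of contacts}

We call a null vector \emph{smooth} if $H$ is $C^1$ in a neighborhood of it, and \emph{singular} otherwise. The next theorem is the key step. Its proof combines the doubling of variables of viscosity theory~\cite{CIL92} with the invariance argument of Bony~\cite{Bon69}.

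\begin{theorem}\label{thm:propagation}
Let $p$ be a smooth contact vector of a disjoint pair $(I,J)$, with offset $h$. Put $v=DH(p)$ and
\[
M=\{x\in I+h\mid x+p\in J\} .
\]
Then $M+L(v)=M$ and $p\in R(v)$.
\end{theorem}

\begin{proof}
Replacing $I$ by $I+h$, we assume that $h=0$. The set $M$ is nonempty, closed and periodic. Let $z\in\R^d$, and let $x_0$ be a point of $M$ nearest to $z$. We first show that
\begin{equation}\label{eq:inward}
v\cdot(z-x_0)\leq0 .
\end{equation}
The function $\psi(x)=\frac12|x-z|^2+|x-x_0|^2$ has $x_0$ as its unique minimizer over $M$. For $\varepsilon>0$, let $(x_\varepsilon,y_\varepsilon)$ minimize the coercive function
\[
\tfrac12|y-x|^2+\varepsilon\psi(x)
\]
over $I\times J$, and put $p_\varepsilon=y_\varepsilon-x_\varepsilon$. Comparing with the pair $(x_0,x_0+p)$, we get
\[
\tfrac12|p_\varepsilon|^2+\varepsilon\psi(x_\varepsilon)\leq\tfrac12|p|^2+\varepsilon\psi(x_0) .
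\]
Since $|p_\varepsilon|\geq|p|$, it follows that $\psi(x_\varepsilon)\leq\psi(x_0)$ and that $|p_\varepsilon|\to|p|$ as $\varepsilon\downarrow0$. As $p$ is the unique shortest element of the closed set $J-I$, we have $p_\varepsilon\to p$. Every cluster point of the bounded family $(x_\varepsilon)$ therefore belongs to $M$ and satisfies $\psi\leq\psi(x_0)$. Hence $x_\varepsilon\to x_0$.

Now freeze each variable in turn. Since $J$ and $I$ are dominions,
\[
H(p_\varepsilon)\geq0\geq H\big(p_\varepsilon-\varepsilon D\psi(x_\varepsilon)\big) .
\]
Subtract these inequalities, divide by $\varepsilon$, and apply the mean value theorem. As $DH$ is continuous at $p$, we obtain $v\cdot D\psi(x_0)\geq0$ in the limit. This is~\eqref{eq:inward}.

Let $x\in M$ and $\delta(t)=\dist(x+tv,M)^2$. Applying~\eqref{eq:inward} with $z=x+tv$, we find for $s\geq0$ that
\[
\delta(t+s)\leq|z+sv-x_0|^2\leq\delta(t)+s^2|v|^2 .
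\]
Summing over finer and finer subdivisions of $[0,t]$ gives $\delta(t)\leq\delta(0)=0$. Thus $M+\R_+v\subset M$, and Kronecker's theorem yields $M+L(v)=M$.

Finally, for $x\in M$ and $l\in L(v)$, we have $x-l\in I$ and $x+p\in J$. Hence $|p+l|\geq|p|$ for all $l\in L(v)$, which means that $p$ is orthogonal to $L(v)$.
\end{proof}

\section{Ergodicity conditions in terms of resonances}\label{sec:resonance}

\subsection{Nonresonant games are ergodic}

\begin{definition}
A smooth null vector $p$ is \emph{resonant} if $p\in R(DH(p))$. Equivalently, $p$ is a critical point of the restriction of $H$ to some rational subspace containing $p$.
\end{definition}

\begin{theorem}[Nonresonance theorem]\label{thm:main}
If the game is not ergodic, then some nonzero rational subspace is positively spanned by null vectors each of which is resonant or singular. In particular, if $H$ is $C^1$ near each of its null vectors and none of them is resonant, then the mean payoff exists and is constant for every continuous payment.
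\end{theorem}

\begin{proof}
By Proposition~\ref{prop:dominions}, a nonergodic game has a disjoint pair. Its contact vectors positively span a nonzero rational subspace by Proposition~\ref{prop:contact}, and the smooth ones are resonant by Theorem~\ref{thm:propagation}. The last claim then follows from Theorem~\ref{thm:Hochart}.
\end{proof}

\begin{remark}
For $d=2$, a smooth null vector is resonant exactly when it is a multiple of an integer vector or a critical point of $H$. In this case we recover a condition of the type found in~\cite{Car10}. For $d\geq3$, the rational subspaces of intermediate dimension that are tangent to the cone $\{H=0\}$ also contribute. Resonances remain exceptional. If $H$ is $C^\infty$ off the origin, then Sard's theorem, applied on the unit sphere of each rational subspace, shows that $H+c|\cdot|$ has no resonant vector for almost every $c\in\R$.
\end{remark}

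\subsection{Obstructions}

We now give a condition that prevents ergodicity. We say that $H$ has \emph{constant sign} on a set if it is nonnegative on this set or nonpositive on this set.

\begin{definition}
An \emph{obstruction} is a nonzero rational subspace $W$ such that $H$ has constant sign on $W$ and the null vectors in $W$ positively span $W$.
\end{definition}

Condition~\eqref{eq:K} says that there is no obstruction of dimension one.

\begin{proposition}\label{prop:obstruction}
A game that has an obstruction is not ergodic.
\end{proposition}

\begin{proof}
Let $W$ be an obstruction. We construct a disjoint pair, and by duality we may assume that $H\leq0$ on $W$. The set $I=W^\perp+\Z^d$ is a dominion of \MIN, because the gradient of a test function at a local maximum over $I$ lies in $W$.

Choose finitely many null vectors $p_1,\dots,p_N$ that positively span $W$, and put
\[
U=\{z\mid p_i\cdot z<\varepsilon\text{ for all }i\},\qquad J=\R^d\setminus(U+\Z^d) .
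\]
The set $U$ contains $W^\perp$, is invariant under $W^\perp$, and lies within a distance $O(\varepsilon)$ of $W^\perp$. The orthogonal projection of $\Z^d$ onto $W$ is discrete. So, for small $\varepsilon>0$, distinct integer translates of $U$ are uniformly separated. In particular, $J$ is nonempty, and it is disjoint from $I$.

Suppose that the restriction of $\varphi$ to $J$ has a local minimum at $z$. If $z$ is interior to $J$, then $D\varphi(z)=0$. Otherwise we may assume that $z\in\partial U$, so that $p_i\cdot z=\varepsilon$ for some $i$. Near $z$, the set $J$ contains the half-space $\{y\mid p_i\cdot y\geq\varepsilon\}$, and hence $D\varphi(z)\in\R_+p_i$. In both cases $H(D\varphi(z))=0$. Thus $J$ is a dominion of \MAX.
\end{proof}

\begin{lemma}\label{lem:onesign}
Let $p$ be a smooth contact vector of a disjoint pair. If $H$ has constant sign on $R(DH(p))$, then this subspace contains an obstruction.
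\end{lemma}

\begin{proof}
We use the notation of Theorem~\ref{thm:propagation}. By duality, assume that $H\leq0$ on $R(v)$. The set $J'=J+L(v)$ is a dominion of \MAX. It does not meet $M$, since $M+L(v)=M$ is disjoint from $J$. Hence $\rho'=\dist(\cdot,J')$ is not constant, and its gradients lie in $L(v)^\perp=R(v)$.

Let $z\notin J'$ be a point of differentiability of $\rho'$, and let $y$ be the nearest point of $J'$. Then $y-z=-\rho'(z)D\rho'(z)$ belongs to $R(v)$. Testing $J'$ with $\frac12|\cdot-z|^2$ gives $H(y-z)\geq0$, so $y-z$ is a null vector. By Lemma~\ref{lem:gradients}, these vectors positively span a nonzero rational subspace of $R(v)$, which is an obstruction.
\end{proof}

\begin{theorem}\label{thm:exact}
Assume that one of the following holds:
\begin{enumerate}
\item\label{ex1} every null vector is smooth, and $H$ has constant sign on $R(DH(p))$ for every resonant $p$;
\item\label{ex2} $H$ has constant sign on $\R^d$;
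\item\label{ex3} $d=2$.
\end{enumerate}
Then the game is ergodic if and only if it has no obstruction.
\end{theorem}

\begin{proof}
In view of Proposition~\ref{prop:obstruction}, it suffices to derive an obstruction from a disjoint pair $(I,J)$. In case~\eqref{ex1}, apply Theorem~\ref{thm:propagation} and Lemma~\ref{lem:onesign} to any contact vector. In case~\eqref{ex2}, the subspace $W$ of Proposition~\ref{prop:contact} is an obstruction.

Let $d=2$. Choose disjoint open periodic neighborhoods $O$ of $J$ and $O'$ of $I$. Let $U$ be a connected component of $O$ in $\R^2$ that meets $J$, and put $G=\{k\in\Z^2\mid U+k=U\}$. The quotient $U/G$ is identified with a component of the image of $O$ in $\T^2$. Since the components are open and cover the compact image of $J$, the set $(J\cap U)/G$ is compact. Hence, for each $p\in G^\perp$, the function $z\mapsto p\cdot z$ attains its minimum over $J\cap U$. This is a local minimum over $J$, so $H\geq0$ on $G^\perp$. In the same way, a component $U'$ of $O'$ that meets $I$ gives a group $G'$ such that $H\leq0$ on $G'^\perp$.

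If $G$ or $G'$ is trivial, we are in case~\eqref{ex2}. Otherwise, any $k\in G$ and $k'\in G'$ are the homology classes of two disjoint loops in $\T^2$, so their intersection number $\det(k,k')$ vanishes. Then $G^\perp=G'^\perp$ is a rational line on which $H$ vanishes, and this line is an obstruction.
\end{proof}

\section{Kronecker's condition suffices outside codimension two}\label{sec:codim}

No smoothness is assumed in this section. We let the game vary in a family and show that nonergodicity is a rigid property.

\subsection{Varying the drift}

Adding a constant drift $\omega\in\R^d$ to the dynamics replaces $H$ by $H_\omega(p)=H(p)+\omega\cdot p$. For $H=0$, Theorem~\ref{thm:KW} says that the nonergodic drifts form the union of the rational hyperplanes. The next proof adapts the classical argument showing that an isometry of a separable Banach space has only countably many eigenvalues.

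\begin{theorem}\label{thm:drift}
For every game, the set of drifts $\omega$ for which $H_\omega$ is not ergodic is the union of an at most countable family of affine subspaces $\omega_j+L_j$, where each $L_j$ is a proper rational subspace. If $\omega$ lies in none of the members of this family of codimension at least two, then $H_\omega$ is ergodic if and only if it satisfies~\eqref{eq:K}.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the set of pairs $(\omega,w)$ such that $w$ is nonconstant and harmonic for $H_\omega$. For such a pair, the gradients of the test functions touching $w$ are orthogonal to $L_w$. Hence $w$ is harmonic for every drift in $\omega+L_w$.

Put $\kappa(e)=\sup_{t\geq0}\|w(\cdot+te)-w\|_\infty$. This function is lower semicontinuous, positive outside $L_w$, and unchanged by positive scalings and by translations in $L_w$. By compactness of the unit sphere of $L_w^\perp$, it has a lower bound $\kappa_w>0$ outside $L_w$.

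Let $(\omega',w')$ be another element of $\mathcal G$. Both $w(z-t\omega)$ and $w'(z-t\omega')$ are viscosity solutions of $\partial_tu=H(Du)$. By comparison, their uniform distance is at most $\|w-w'\|_\infty$ for all $t\geq0$. Translating by $t\omega'$ and using the triangle inequality, we get
\[
\kappa(\omega'-\omega)\leq2\|w-w'\|_\infty .
\]
Therefore $\|w-w'\|_\infty<\kappa_w/2$ implies $\omega'\in\omega+L_w$. The set $\mathcal G$ lies in the separable metric space $\R^d\times C(\T^d)$, so it is covered by countably many neighborhoods of this form, centered at pairs $(\omega_j,w_j)$. This proves the first claim with $L_j=L_{w_j}$.

Suppose that $\omega\in\omega_j+L_j$ and that $L_j$ is a hyperplane. The disjoint pair $(\argmin w_j,\argmax w_j)$ for $H_\omega$ is invariant under $L_j$, so its contact vectors lie on the line $L_j^\perp$. By Proposition~\ref{prop:contact}, $H_\omega$ does not satisfy~\eqref{eq:K}. Together with Proposition~\ref{prop:obstruction}, this gives the second claim.
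\end{proof}

In particular, every game has a countable set $\Sigma\subset\R$ such that $H_\omega$ is ergodic whenever $k\cdot\omega\notin\Sigma$ for all $k\in\Z^d\setminus\{0\}$. It suffices to take the numbers $k_j\cdot\omega_j$, where $k_j$ is a nonzero integer vector orthogonal to $L_j$.

\subsection{Varying the lattice}

Suppose now that the payments are periodic with respect to a lattice $\Lambda$, with dual lattice $\Lambda^*=\Theta\Z^d$ for an invertible matrix $\Theta$. The change of variable $z\mapsto\Theta^{\mathsf T}z$ brings us back to $\T^d$ and replaces $H$ by $H\circ\Theta$. Condition~\eqref{eq:K} for $H\circ\Theta$ is the same condition for $H$ with $k$ ranging over $\Lambda^*$. The words ``almost every lattice'' refer to the Lebesgue measure on the matrices $\Theta$.

We call $e$ an \emph{ascent direction} of $H$ at $p$ if $H(q+te)\geq H(q)+t$ for all $(q,t)$ close to $(p,0)$ with $t\geq0$. Such a direction exists at every smooth null vector with $DH(p)\neq0$. We say that a subset of a finite-dimensional space $\mathcal M$ is \emph{thin} if it is covered by countably many graphs of Lipschitz maps, each defined on a subset of a subspace of codimension two in $\mathcal M$.

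\begin{lemma}\label{lem:thin}
Let $\mathcal M$ be a linear space of $d\times d$ matrices, and let $E\subset\mathcal M$ consist of invertible matrices. Suppose that for each $\Theta\in E$ there are a disjoint pair for $H\circ\Theta$, two of its contact vectors $p_1,p_2$, and matrices $N_1,N_2\in\mathcal M$ such that $N_1p_2=N_2p_1=0$ and $N_ip_i$ is an ascent direction of $H$ at $\Theta p_i$ for $i=1,2$. Then $E$ is thin.
\end{lemma}

\begin{proof}
For each $\Theta\in E$, fix such a pair $(I_\Theta,J_\Theta)$. With the Hausdorff distance on compact subsets of $\T^d$, the triples $(\Theta,I_\Theta,J_\Theta)$ form a separable metric space. It is thus enough to show that each triple has a neighborhood whose matrices lie in one Lipschitz graph.

Fix a triple with matrix $\Theta_0$. Let $p_i$ and $N_i$ be the corresponding data, let $h_i$ be an offset of $p_i$, and put $e_i=N_ip_i$. Ascent directions are nonzero, so $N_1$ and $N_2$ are linearly independent. Let $\mathcal N$ be a complement of their span in $\mathcal M$. Consider two triples $(\Theta,I,J)$ and $(\Theta',I',J')$ in a small neighborhood of the fixed one, and write
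\[
\Theta'-\Theta=t_1N_1+t_2N_2+N,\qquad N\in\mathcal N .
\]
Put $t=\max(|t_1|,|t_2|)$. Exchanging the two triples if necessary, we may assume that $t_i=t$ for some $i$.

Let $q$ be an element of minimal norm of $J-(I'+h_i)$. This set is close to $J_{\Theta_0}-(I_{\Theta_0}+h_i)$, whose only element of minimal norm is $p_i$. Hence $q$ is as close to $p_i$ as we wish if the neighborhood is small enough. We have
\[
\Theta'q=\Theta q+te_i+(t_1N_1+t_2N_2)(q-p_i)+Nq .
\]
By Lemma~\ref{lem:shortest}, the ascent property and the Lipschitz continuity of $H$,
\[
0\geq H(\Theta'q)-H(\Theta q)\geq t-c\,\big(t|q-p_i|+\|N\|\big),
\]
where $c$ depends only on the fixed triple. We may assume that $c|q-p_i|\leq1/2$, and then $t\leq2c\|N\|$. So, in this neighborhood, the coordinates of $\Theta$ along $N_1$ and $N_2$ are Lipschitz functions of its component in $\mathcal N$.
\end{proof}

\begin{theorem}\label{thm:lattice}
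Assume that $H$ has an ascent direction at each null vector. Then, for all invertible $\Theta$ outside a thin set of matrices, $H\circ\Theta$ is ergodic if and only if it satisfies~\eqref{eq:K}.
\end{theorem}

\begin{proof}
Let $E$ be the set of invertible $\Theta$ such that $H\circ\Theta$ satisfies~\eqref{eq:K} and is not ergodic. By Proposition~\ref{prop:contact}, a disjoint pair for such a $\Theta$ has two linearly independent contact vectors. The images of these vectors under a matrix can be prescribed freely. So Lemma~\ref{lem:thin} applies in the space of all matrices.
\end{proof}

Codimension two is what allows us to treat all the members of a one-parameter family at once. We illustrate this on games in which each player controls a position of its own. Let $A\subset\R^m$ and $B\subset\R^n$ be compact sets, possibly finite, that are symmetric about the origin and span these spaces. Let $f(a,b)=(a,\gamma b)$. The support functions of $A$ and $B$ are norms $\|\cdot\|_A$ and $\|\cdot\|_B$, and the Hamiltonian is
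\[
H^\gamma(\xi,\eta)=\gamma\|\eta\|_B-\|\xi\|_A .
\]

\begin{theorem}\label{thm:product}
For almost every pair of lattices $\Lambda_1\subset\R^m$ and $\Lambda_2\subset\R^n$, the following holds for every $\gamma>0$. The game above, played on $\R^m/\Lambda_1\times\R^n/\Lambda_2$, is ergodic if and only if
\[
\gamma\neq\frac{\|k\|_A}{\|l\|_B}\qquad\text{for all }k\in\Lambda_1^*\setminus\{0\}\text{ and }l\in\Lambda_2^*\setminus\{0\} .
\]
\end{theorem}

\begin{proof}
The displayed condition is~\eqref{eq:K}. Put $H=H^1$, and let $\mathcal M$ be the space of block diagonal matrices with blocks of sizes $m$ and $n$. Let $E$ be the set of invertible $\Theta\in\mathcal M$ such that $H\circ\Theta$ satisfies~\eqref{eq:K} and is not ergodic. We claim that $E$ is thin in $\mathcal M$.

Both components of a null vector $(\xi,\eta)$ of $H$ are nonzero. By homogeneity and the triangle inequality, $(-2\xi/\|\xi\|_A,0)$ and $(0,2\eta/\|\eta\|_B)$ are ascent directions at this vector. Let $\Theta\in E$, and let $(I,J)$ be a disjoint pair for $H\circ\Theta$. If two contact vectors have linearly independent first components, the matrices $N_1,N_2$ required in Lemma~\ref{lem:thin} can be found with second block zero. The case of linearly independent second components is symmetric.

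We show that one of these cases must occur. Otherwise, all contact vectors lie in a plane $\R\xi\times\R\eta$. By Proposition~\ref{prop:contact}, this plane is their span $W$, it is rational, and $(I+W^\perp,J+W^\perp)$ is a disjoint pair. Intersecting these sets with $W$ gives a disjoint pair for the restriction of $H\circ\Theta$ to $W$. The period lattice of this planar game is the projection of $\Z^d$ onto $W$, and its dual lattice is $W\cap\Z^d$. By Theorem~\ref{thm:exact}\eqref{ex3}, the planar game has an obstruction. Since $H\circ\Theta$ changes sign on $W$, the obstruction is a line, which contradicts~\eqref{eq:K}. The claim follows.

Let $D_\gamma(\xi,\eta)=(\xi,\gamma\eta)$, so that $H^\gamma\circ\Theta=H\circ(D_\gamma\Theta)$. The conclusion of the theorem can fail at $\Theta$ only if $\Theta\in D_\gamma^{-1}E$ for some $\gamma$. The union of these sets is covered by countably many Lipschitz images of subsets of a space of dimension $\dim\mathcal M-1$. It therefore has measure zero in $\mathcal M$.
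\end{proof}

\section{Algorithmic issues}\label{sec:algo}

A finite matrix $(f_{ij})$ of vectors of $\Z^d$ defines a game in mixed actions: $A$ and $B$ are simplices and $f(a,b)=\sum_{i,j}a_ib_jf_{ij}$. Its Hamiltonian is the value of a matrix game, $H(p)=\val(f_{ij}\cdot p)$.

\begin{problem}[\textbf{TorusErgodicity}]
Given $d$ and a finite matrix of vectors of $\Z^d$, is the associated game on $\T^d$ ergodic?
\end{problem}

Hilbert's tenth problem over $\Q$ asks whether a given polynomial with integer coefficients, in any number of variables, has a rational zero. The recent preprint~\cite{OAI26} shows that no algorithm decides it. This also follows from the Diophantine definition of $\Z$ in $\Q$ given in the preprint~\cite{BB26}. We first put the problem in a bounded form, by devices of a standard kind, see~\cite{Mat93}.

\begin{lemma}\label{lem:sphere}
From a polynomial $F$ with integer coefficients one can compute polynomials $P_1,\dots,P_N$ of degree at most two, with rational coefficients, that have a common rational zero of norm $1/2$ if and only if $F$ has a rational zero.
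\end{lemma}

\begin{proof}
Let $F^h(t,y)$ be the homogenization of $F(y)$, and consider the system
\[
F^h(t,y)=0,\qquad (u^2-2)^2+c_1^2+c_2^2+c_3^2+c_4^2=t^2 .
\]
Since $\sqrt2$ is irrational, a rational solution has $t\neq0$, and it gives the zero $y/t$ of $F$. Conversely, a rational zero of $F$ gives a rational zero of $F^h$ with $0<t\leq1$ and $|y|\leq1$. Choose a rational $u$ with $|u^2-2|\leq t$, and then the $c_i$ by Lagrange's four-square theorem. We obtain a rational solution with all unknowns in $[-2,2]$.

Introducing new unknowns for the monomials makes the system quadratic. If the new system has a rational solution, it has one of norm at most some computable integer $\beta\geq1$. Add four unknowns that occur in no equation. By Lagrange's theorem, they can be chosen so that the norm is exactly $\beta$. It remains to rescale all unknowns by $1/(2\beta)$.
\end{proof}

\begin{theorem}\label{thm:undecidable}
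From a polynomial $F$ with integer coefficients one can compute an instance of Problem \textup{\textbf{TorusErgodicity}} that is ergodic if and only if $F$ has no rational zero. Consequently, by~\cite{OAI26} or~\cite{BB26}, this problem is undecidable.
\end{theorem}

\begin{proof}
Let $P_1,\dots,P_N$ be given by Lemma~\ref{lem:sphere}, with $n$ variables. We take $d=n+1$ and write $p=(s,x)\in\R\times\R^n$.

Let $\mathcal V$ be the class of functions $p\mapsto\val(f_{ij}\cdot p)$ with $f_{ij}\in\Q^d$. It contains the rational linear forms, and it is effectively closed under rational linear combinations, maxima and minima. Indeed, a sum is obtained by playing two games in parallel, and a change of sign by exchanging the players. A maximum is obtained by letting \MAX\ choose one of two games and an action in it, while \MIN\ chooses an action in each. Multiplying a Hamiltonian by a positive integer does not change its harmonic functions, so it suffices to construct $H$ in $\mathcal V$.

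For real $s$ and $\ell$, put
\[
\theta(s,\ell)=s-2\val\begin{pmatrix}s+\ell&0\\0&s-\ell\end{pmatrix} .
\]
For $s>0$ we have $\theta(s,\ell)=\min(\ell^2/s,s)$. Let $C=\{(s,x)\mid 2|x|\leq s\}$ and
\[
H_0(s,x)=\max\Big(\sum_i\theta(s,x_i)-\frac s4,\ \max_i|x_i|-s\Big) .
\]
This function belongs to $\mathcal V$. It is negative in the interior of $C$, zero on $\partial C$ and positive outside $C$. Near $\partial C\setminus\{0\}$ it equals $|x|^2/s-s/4$.

On $C\setminus\{0\}$ we have $x_ix_j/s=\theta(s,(x_i+x_j)/2)-\theta(s,(x_i-x_j)/2)$. So there are functions $E_1,\dots,E_N\in\mathcal V$ with $E_j(s,x)=sP_j(x/s)$ on $C\setminus\{0\}$. Define
\[
H_1=\max(|H_0|,|E_1|,\dots,|E_N|),\qquad H(p)=\min\big(H_0(p),H_1(-p)\big) .
\]
The nonzero zeros of $H_1$ form the set $Z\subset\partial C$ of vectors $(s,x)$ such that $s>0$ and $x/s$ is a common zero of the $P_j$ of norm $1/2$. The function $H$ is negative exactly in the interior of $C$, and its null vectors are the elements of $\partial C\setminus\{0\}$ and of $-Z$. Near $\partial C\setminus\{0\}$ it coincides with $H_0$, so these null vectors are smooth.

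If $F$ has a rational zero, then $Z$ contains an integer vector $k$. We have $H(k)=H(-k)=0$, and the game is not ergodic.

Conversely, suppose that the game is not ergodic. The contact vectors of a disjoint pair positively span a subspace, so they cannot all lie in $-Z\subset\{s<0\}$. Let $p\in\partial C$ be one of them. The subspace $R(DH(p))$ is contained in the hyperplane tangent to $C$ at $p$, which meets $C\cup(-C)$ only along $\R p$. Hence $H\geq0$ on $R(DH(p))$, and the null vectors in this subspace lie in $\R p$. By Lemma~\ref{lem:onesign}, $\R p$ is an obstruction. So $p$ is a multiple of an integer vector and $-p$ is a null vector. Thus $p\in Z$, and $F$ has a rational zero.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The convex-concave eikonal game on the standard torus}

Recall that an algebraic number is \emph{totally positive} if all its conjugates are real and positive.

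\begin{theorem}\label{thm:eikonal}
Consider the Hamiltonian~\eqref{eq:eikonal} on $\T^m\times\T^n$, with $m,n\geq1$ and $\gamma>0$. If $m+n\geq5$, assume that $\gamma^2$ is not a totally positive algebraic number of degree between $2$ and $\min(m,n)$. Then the game is ergodic if and only if $\gamma\neq|k|/|l|$ for all nonzero $k\in\Z^m$ and $l\in\Z^n$.
\end{theorem}

\begin{proof}
The stated condition is~\eqref{eq:K}, so it is necessary. Suppose that the game is not ergodic, and let $p=(\xi,\eta)$ be a contact vector of a disjoint pair. Since $|\xi|=\gamma|\eta|\neq0$, it is smooth. By Theorem~\ref{thm:propagation}, it belongs to $V=R(DH(p))$.

Let $\Pi(\xi,\eta)=(\xi,0)$ and $\mu=\gamma^2/(1+\gamma^2)$. The gradient $DH(p)$ is a positive multiple of $(-\xi,\gamma^2\eta)=(1+\gamma^2)(\mu p-\Pi p)$, and it is orthogonal to $V$. Hence $Sp=\mu p$, where $S:V\to V$ is $\Pi$ followed by the orthogonal projection onto $V$. The operator $S$ is self-adjoint, with spectrum in $[0,1]$, and it has a rational matrix in an integer basis of $V$. Moreover,
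\begin{equation}\label{eq:ranks}
\rank S\leq m,\qquad\rank(\mathrm{id}-S)\leq n,
\end{equation}
and for $q\in V$ the sign of $H(q)$ is that of $\mu|q|^2-Sq\cdot q$.

It follows that $\mu$ is algebraic, of some degree $\delta$, and that all its conjugates are eigenvalues of $S$ lying in $(0,1)$. So $\gamma^2=\mu/(1-\mu)$ is totally positive of degree $\delta$, and $\delta\leq\min(m,n)$ by~\eqref{eq:ranks}. Under our assumption, either $\delta=1$ or $\delta=m=n=2$.

If $\delta=1$, the eigenspace of $\mu$ is rational. Any nonzero integer vector in it violates~\eqref{eq:K}. If $\delta=m=n=2$, then~\eqref{eq:ranks} shows that $\mu$ and its conjugate are simple eigenvalues and that there are no others. So $\dim V=2$, the function $H$ has constant sign on $V$, and its zeros in $V$ form the line $\R p$. By Lemma~\ref{lem:onesign}, this line is an obstruction, and~\eqref{eq:K} fails again.
\end{proof}

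In all dimensions, the game is thus ergodic for every transcendental $\gamma$. For rational $\gamma^2$, it is ergodic exactly when the quadratic form $\gamma^2|\eta|^2-|\xi|^2$ has no nontrivial rational zero. For $m=n=2$, it fails to be ergodic exactly when $\gamma^2$ is a sum of two rational squares. For instance, it is ergodic for $\gamma=\sqrt3$ and not for $\gamma=\sqrt2$.

\begin{remark}\label{rem:golden}
A resonance need not destroy ergodicity. Let $m=n=2$ and $\gamma=(1+\sqrt5)/2$. On the rational plane $\xi=(\eta_1+\eta_2,\eta_1)$, the function $H$ is nonnegative and vanishes on a line. The nonzero points of this line are resonant, but the game is ergodic by Theorem~\ref{thm:eikonal}.
\end{remark}

\subsection{An obstruction of dimension two}\label{sec:ranktwo}

Let $\tau>0$ be transcendental, and put
\[
H(p)=\tau p_3-\frac{(p_1^2-2p_2^2)^2}{|p|^3},\qquad p\in\R^3\setminus\{0\} .
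\]
For large $c$, the function $H+c|\cdot|$ is convex, so it is the support function of a convex body $B$. Thus $H$ is the Hamiltonian of the game $\dot z=a+b$ with $|a|\leq c$ and $b\in B$.

Every null vector satisfies $p_3\geq0$, and hence $\partial H/\partial p_3\geq\tau$. No null vector $k$ has integer coordinates: the transcendence of $\tau$ would force $k_3=0$, and then $k_1^2=2k_2^2$. Nevertheless, $H\leq0$ on the plane $p_3=0$, and this plane is positively spanned by the null vectors $(\pm\sqrt2,\pm1,0)$. By Proposition~\ref{prop:obstruction}, the game is not ergodic.

So the rational subspaces of intermediate dimension cannot be ignored in Theorem~\ref{thm:main}, and the exceptional sets in Theorems~\ref{thm:drift} and~\ref{thm:lattice} can be nonempty.

\subsection{Two interlocked networks}\label{sec:nets}

We finally show that the conclusion of Theorem~\ref{thm:exact} does not hold for all games when $d=3$. Take the cubic grid with vertex set $\frac12\Z^3$ and its translate by $(\frac14,\frac14,\frac14)$. These are disjoint periodic graphs. Move their $16$ vertices modulo $\Z^3$ slightly, keeping the edges straight, so that the $48$ coordinates become algebraically independent. Call the resulting disjoint graphs $J$ and $I$, and let $\alpha_i$ and $\beta_j$ be their respective edge vectors. For all $i$ and $j$, the six coordinates of $\alpha_i$ and $\beta_j$ are algebraically independent. Put
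\[
H(p)=\min_j|\beta_j\cdot p|-\min_i|\alpha_i\cdot p| .
\]
By the distributivity of minimum and maximum, $H$ has the form~\eqref{eq:H} with finite action spaces.

Suppose that the restriction of $\varphi$ to $J$ has a local minimum at $z$. If $z$ is interior to an edge, then $\alpha_i\cdot D\varphi(z)=0$ for some $i$, so $H(D\varphi(z))\geq0$. If $z$ is a vertex, then $D\varphi(z)=0$, because the six edges leaving $z$ positively span $\R^3$. Hence $J$ is a dominion of \MAX. Likewise $I$ is a dominion of \MIN, and the game is not ergodic.

Let $k\in\Z^3\setminus\{0\}$. By algebraic independence, $H(k)\neq0$ and $\det(k,\alpha_i,\beta_j)\neq0$ for all $i,j$. Therefore $H(k\times\alpha_1)>0>H(k\times\beta_1)$. So $H$ vanishes on no rational line and changes sign on every rational plane. There is no obstruction.

\section{Summary and discussion of the main results}

Proposition~\ref{prop:obstruction} and Theorems~\ref{thm:main} and~\ref{thm:exact} can be collected as follows.

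\begin{theorem}[Ergodicity of translation-invariant games]
Let $H$ be the Hamiltonian~\eqref{eq:H} of a game on $\T^d$, and consider the following properties:
\begin{enumerate}
\item\label{s1} $H$ has an obstruction;
\item\label{s2} the game is not ergodic;
\item\label{s3} some nonzero rational subspace is positively spanned by null vectors that are resonant or singular.
\end{enumerate}
Then \eqref{s1}$\Rightarrow$\eqref{s2}$\Rightarrow$\eqref{s3}. Moreover, \eqref{s2}$\Rightarrow$\eqref{s1} if $d=2$, if $H$ has constant sign, or if all null vectors are smooth and $H$ has constant sign on $R(DH(p))$ for every resonant $p$.
\end{theorem}

For a linear flow we have $H(p)=\omega\cdot p$, and the resonant vectors are the nonzero elements of $R(\omega)$. Properties~\eqref{s1} and~\eqref{s3} then both say that $R(\omega)\neq\{0\}$, in agreement with Theorem~\ref{thm:KW}. For two players, the single velocity $\omega$ is replaced by the family of velocities $DH(p)$, and the integer relations among the coordinates of $DH(p)$ matter only when $p$ lies in their span.

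We have not obtained an explicit necessary and sufficient condition for all games in dimension $d\geq3$. Remark~\ref{rem:golden} shows that the absence of resonant vectors is not necessary for ergodicity, and Section~\ref{sec:nets} shows that the absence of obstructions is not sufficient. By Theorem~\ref{thm:undecidable}, no general criterion can be decidable. On the other hand, the elementary condition~\eqref{eq:K} is exact outside codimension two in the families of Section~\ref{sec:codim}.

The most natural remaining question concerns the Hamiltonians that have the sign of a quadratic form. Is~\eqref{eq:K} always sufficient for them? A positive answer would remove the algebraic exceptions from Theorem~\ref{thm:eikonal}. The first case that we cannot decide on the standard torus is $(m,n)=(3,2)$, with $\gamma^2$ a totally positive quadratic irrational.

\end{document}
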